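# Continual Fine-Tuning with Fitted Signatures: The Optimal Error Exponent and Capacity of Task Retrieval

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter-free retrieval selects a task-specific adapter by comparing an input's embeddings with stored Gaussian signatures. Its existing guarantees bound the error in terms of a cluster separation factor, but they treat the signatures as exact and come with no lower bound. We determine the optimal error exponent when each signature in dimension $d$ is fitted from $m$ samples. For every $m>d$, we give an explicit error bound for the nearest-Mahalanobis rule, allowing arbitrary dependence among adapters. When $m/d$ is bounded away from one, we prove a matching non-asymptotic lower bound for every rule that uses the same embeddings. Together, these give a sharp capacity: the worst-case error tends to zero below a critical number of tasks and to one above it. For $m\le d$, no rule improves on random guessing in the worst case. Estimation also changes the role of separation. The optimal exponent grows at most logarithmically in the separation factor, in contrast to the linear growth possible with exact signatures.

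## 1 INTRODUCTION

Continual fine-tuning adapts a frozen backbone to a stream of tasks, often by training one small module per task. Freezing old modules protects what they have learned. The remaining difficulty is to choose the right module for a test input whose task is unknown.

Le et al. (2026a) address this with PROTEUS, which stores Gaussian signatures of each task's embeddings and retrieves the best match. Their main result, Theorem 3.4, states that the error decays exponentially in $d\delta$, where $\delta$ measures cluster separation. A revised version (Le et al., 2026b) gives a bound of this type under an added concentration assumption.

Both results assume that test embeddings follow the stored Gaussians exactly. In practice, each signature contains a $d\times d$ covariance estimated from limited data. This leaves open how much estimation costs, and whether another rule could use the same data better.

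**Contribution.** We answer both questions with one explicit exponent $\mathcal E$.

**1. Retrieval with Fitted Signatures.** For every $m>d$, the nearest-Mahalanobis rule has error at most $e^{-\mathcal E}$ times an explicit polynomial factor. No condition on covariance volumes is needed (Theorem 3.5a).

**2. Optimality among All Rules.** When $m/d$ is bounded away from one, no rule has a better worst-case exponent, even if it uses shrinkage or keeps all its training embeddings. For $m\le d$, retrieval is impossible in the worst case (Theorem 3.5b–c).

**3. A Sharp Task Capacity.** We find the critical number of tasks at a given separation, including the leading constant of its logarithm (Theorem 3.6). For exact signatures, our analysis also sharpens both earlier bounds (Section 4).

## 2 PROBLEM FORMULATION AND EXISTING LITERATURE

**Problem Formulation.** There are $n\ge2$ tasks. Task $k$ has a fixed embedding function $h_k$ with values in $\mathbb R^d$, and its data distribution has components $D_k^1,\dots,D_k^\tau$. The learner draws $m_k^t\ge m$ inputs from each $D_k^t$ and observes their embeddings under $h_k$. All training inputs and the test input $x$ are independent.

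A *retrieval rule* is any possibly randomized map from these training embeddings and $(h_1(x),\dots,h_n(x))$ to a task index. Let $E_k^t$ be the event that $x\sim D_k^t$ is not assigned to task $k$. Probabilities are over both training and test data. There are $N=(n-1)\tau$ *false components*, namely those of the other tasks.

**Existing Literature.** Two lines of work are closest to ours.

**1. Retrieval Guarantees.** Theorem 3.4 of Le et al. (2026a) states that

$$\Pr(E_k^t)\le \exp\Big(-\frac{d\delta^2}{4\delta+16}\Big)+N\exp\Big(-\frac{(d\delta/2+\kappa)^2}{2\sigma^2d+\frac23(d\delta/2+\kappa)}\Big).\tag{1}$$

Here $\sigma^2d$ bounds the variance of each false score, and $\kappa\ge-d\delta/2$ is the smallest log-ratio of a false covariance determinant to the true one. Le et al. (2026b) assume a concentration constant $K$ and a covariance eigenvalue floor $\lambda_0$. With $b=K^2/\lambda_0$ and a universal $c>0$, they obtain

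$$\Pr(E_k^t)\le \exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)+4N\exp\Big(-\frac{c\,(d\delta/2+\kappa)^2}{(b^2+b(1+\delta))d+b(d\delta/2+\kappa)}\Big).\tag{2}$$

Heidari et al. (2026) bound routing error by overlaps of fitted densities plus a misfit term, for which they give no rate. Khademi Nori & Wang (2026) prove a Mahalanobis margin bound at the population level. Lad & Hao (2026) give finite-sample retrieval bounds for regression tasks. None of these identifies the optimal exponent for fitted signatures.

**2. Unknown Gaussian Covariances.** Bai & Saranadasa (1996) showed how Hotelling's test loses power when dimension is comparable to sample size. Yang & Cheng (2018) study dimension corrections for quadratic discriminants, and Abramovich & Pensky (2019) study classification with many classes and a common covariance. Our lower bound follows the strategy of Giri, Kiefer & Stein (1963) and Giri & Kiefer (1964) for Hotelling's test: reduce by the triangular group, then choose a prior on the direction of the alternative. Those papers treat a two-dimensional case and local or distant alternatives, respectively.

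**Overview of our approach.** A fitted score is an exact ratio of two independent variables, so an error requires some combination of four deviations. Minimizing their cost gives $\mathcal E$. For the converse, we construct a prior on directions under which a true and a false component with nearly equal fitted scores cannot reliably be told apart by any other feature of the data. This construction, which works in growing dimension and far into the tails, is the main new step.

## 3 PARAMETER-FREE RETRIEVAL WITH OPTIMAL ERROR RATE

### 3.1 RETRIEVAL ALGORITHM

**I. Intuition.** Inverting a sample covariance inflates squared distances by about $m/(m-d)$. This common factor is harmless. Its fluctuations matter, because they are independent across signatures and can reverse a ranking.

**II. Design.** Suppose $m>d$. Let $\hat\mu_i^s$ and $\hat\Lambda_i^s$ be the maximum-likelihood mean and covariance of component $(i,s)$. Retrieve the task containing the component with the smallest score

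$$\hat S_i^s(x)=\frac{m_i^s-d}{(m_i^s+1)d}\,\big(h_i(x)-\hat\mu_i^s\big)^\top(\hat\Lambda_i^s)^{-1}\big(h_i(x)-\hat\mu_i^s\big).\tag{3}$$

For equal sample sizes, this is the nearest-signature rule in Section 3.1 of Le et al. (2026a). We write $m=\infty$ for exact signatures, with prefactor $1/d$.

### 3.2 OPTIMAL RETRIEVAL ERROR RATE

**Assumption 3.1** (Gaussian Components). For $x\sim D_k^t$, we have $h_k(x)\sim\mathcal N(\mu_k^t,\Lambda_k^t)$, with unknown mean and unknown nonsingular covariance.

For a false component, let $Z=(h_i(x)-\mu_i^s)^\top(\Lambda_i^s)^{-1}(h_i(x)-\mu_i^s)$ be its population score under $x\sim D_k^t$. Put $\bar d=(1+\delta)d$, where $\delta>0$.

**Assumption 3.2** (Separation $\delta$ with Spread $\ell$). For constants $\ell>0$ and $c_0\ge1$, every false score satisfies

$$\mathbb E\,e^{-sZ/2}\le c_0\exp\Big(-\frac{s\bar d}{2(1+s\ell)}\Big)\qquad\text{for all }s>0.\tag{4}$$

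This places no restriction on the dependence among embeddings. It follows from the separation condition of Le et al. in two standard settings.

**Lemma 3.3** (Sufficient Conditions). *Suppose $\mathbb EZ\ge\bar d$.*

*(a) If $h_i(x)$ is Gaussian, possibly degenerate, and $\operatorname{Var}Z\le\sigma^2d$, then (4) holds with $c_0=1$ and $\ell=\sigma^2/(4(1+\delta))$.*

*(b) Suppose $\Lambda_i^s\succeq\lambda_0\mathbf I$ and $\Pr(|f(h_i(x))-\mathbb Ef(h_i(x))|\ge r)\le2e^{-r^2/K^2}$ for all $r>0$ and all convex 1-Lipschitz $f$. Then (4) holds with $c_0=3e$ and $\ell=2K^2/\lambda_0$.*

Some tail condition is necessary: under mean and variance conditions alone, (1) is false (Appendix A.1).

**Definition 3.4** (Retrieval Exponent and Capacity). For $m>d$, set $\nu=m-d$, $\delta_m=\delta m/(m+1)$, $\ell_m=\ell+1/m$, and

$$I(z)=\frac{z-1-\log z}{2},\qquad J(z)=\frac{(\sqrt{1+\delta_m}-\sqrt z)^2}{2\ell_m}.$$

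Call $(z_0,z_1,u_0,u_1)$ *feasible* if $1\le z_0\le z_1\le1+\delta_m$, $0<u_0\le1\le u_1$, and $z_0/u_0=z_1/u_1$. Define

$$\mathcal E=\min_{\text{feasible}}\Big\{\nu I(u_0)+\max\Big[dI(z_0),\ d\max\{I(z_0),J(z_1)\}+\nu I(u_1)-\log N\Big]\Big\},\tag{5}$$

$$\mathrm{Cap}=\min_{1\le z\le1+\delta_m}\{dJ(z)+\nu I(z)\}.\tag{6}$$

For $m=\infty$, take $\delta_m=\delta$ and $\ell_m=\ell$, force $u_0=u_1=1$, and drop the terms containing $\nu$. In that case $\mathrm{Cap}=dJ(1)$.

The variables $z_0,z_1$ describe the true and false distances, and $u_0,u_1$ describe the errors of the two fitted covariances.

For lower bounds, take $\tau=1$ and exactly $m$ samples per task. Call an instance *admissible* if it satisfies Assumption 3.1 and, for every ordered pair of distinct tasks, the hypotheses of Lemma 3.3a with $\sigma^2=4(1+\delta)\ell$. Define

$$\mathcal R^*=\inf_{\text{rules}}\ \sup_{\text{admissible instances}}\ \max_k\Pr(E_k^1).$$

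**Theorem 3.5** (Optimal Retrieval Error Rate).

*(a) Under Assumptions 3.1–3.2, for all $n,\tau$ and $d<m\le\infty$, rule (3) satisfies*

$$\Pr(E_k^t)\le c_0\,(2+\mathcal E+\log N)^2\,e^{-\mathcal E}.\tag{7}$$

*(b) Fix $\beta_0,\delta_0,\ell>0$. There is $C=C(\beta_0,\delta_0,\ell)$ such that, for all $n\ge 2$, $d\ge C$, $(1+\beta_0)d\le m\le\infty$ and $\delta\le\delta_0$,*

$$\mathcal R^*\ge\exp\Big(-\mathcal E-C\big(1+\sqrt{\mathcal E+\log N}\big)\Big).\tag{8}$$

*(c) If $m\le d$, then $\mathcal R^*=1-1/n$ for every $\delta$ and $\ell$.*

Part (a) is proved in Appendix A, and parts (b)–(c) in Appendix B. The bounds also determine when the error can be made small.

**Theorem 3.6** (Separation and Capacity).

*(a) For $\epsilon\in(0,1)$, let $L_0=\log(4/\epsilon)$ and $L_1=\log(4c_0N/\epsilon)$. In the setting of Theorem 3.5a, $\Pr(E_k^t)\le\epsilon$ whenever*

$$\sqrt{1+\delta_m}>\sqrt{\frac{2\ell_mL_1}{d}}+\Big(1+\sqrt{\frac{2L_0}{d}}\Big)\Big(1+\sqrt{\frac{2L_1}{\nu}}\Big)e^{\sqrt{L_0/\nu}+L_0/\nu}.\tag{9}$$

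*(b) Fix $\beta_0,\delta_0,\ell,c_0$. Let $d\to\infty$ with $m\ge(1+\beta_0)d$, $\delta\le\delta_0$ and $d\delta^2\to\infty$. If $\limsup(\log N)/\mathrm{Cap}<1$, the error of rule (3) tends to zero and $-\log\mathcal R^*\sim\mathcal E$. If $\liminf(\log N)/\mathrm{Cap}>1$, then $\mathcal R^*\to1$.*

The proofs are in Appendices A.2 and B.3.

## 4 CONSEQUENCES FOR ALGORITHM DESIGN

**1. The Cost of Estimation.** As $\delta\to0$ and $d\to\infty$, expanding (6) to second order gives $\mathrm{Cap}\sim\delta^2/(8\ell/d+4/\nu)$. Thus, when $m\ge(1+\beta_0)d$, $N\to\infty$ and $\log N=o(d)$, the critical separation is

$$\delta^*\sim\sqrt{\Big(\frac{8\ell}{d}+\frac4{m-d}\Big)\log N}.$$

The earlier conditions are only sufficient and do not contain the second term. That term also shows a cost of splitting a task into more components, since each then has fewer samples.

**2. The Limits of Separation.** The feasible point $(1,\,1+\delta_m,\,(1+\delta_m)^{-1},\,1)$ gives

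$$\mathcal E\le\frac{m-d}{2}\log(1+\delta).$$

For fixed $\delta$, $\ell$ and $m/d>1$, every rule therefore has worst-case error at least $(1+\delta)^{-(m-d)/2}e^{-O(\sqrt d)}$; see (17). An exponent linear in $d\delta$ does not survive estimation. Moreover, success with fewer than $d$ samples per component must rely on structure beyond separation.

**3. Exact Signatures.** The proofs of (1) and (2) concern the likelihood rule, which adds the log-determinant to the squared Mahalanobis distance. The next result allows a direct comparison.

**Proposition 4.1.** *Let $m=\infty$. Under Assumptions 3.1–3.2, for $1\le\theta\le1+\delta+\kappa/d$, the likelihood rule satisfies*

$$\Pr(E_k^t)\le e^{-dI(\theta)}+c_0Ne^{-dJ(\theta-\kappa/d)},\tag{10}$$

*where $J=\infty$ on negative arguments. Rule (3) satisfies (10) with $\kappa$ replaced by $0$. Under Lemma 3.3a and for $\kappa\ge0$, some $\theta$ makes both terms strictly smaller than the corresponding terms of (1).*

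When $\kappa<0$, rule (3) therefore improves on (1) as well. Under Lemma 3.3b, the choice $\theta=1+\delta/2$ gives

$$\Pr(E_k^t)\le\exp\Big(-\frac{d\delta^2}{8\delta+16}\Big)+3eN\exp\Big(-\frac{(d\delta/2+\kappa)^2}{16\,b(1+\delta)d}\Big).\tag{11}$$

This has the form of (2), with explicit constants and without the $b^2d$ term.

## 5 CONCLUSION

We have determined the minimax error exponent and task capacity of retrieval from fitted Gaussian signatures, for sample sizes exceeding the dimension by any fixed factor. The nearest-Mahalanobis rule attains both. A better worst-case exponent requires more samples, better embeddings, or further information about the tasks.

# APPENDIX

# A BOUNDING THE RETRIEVAL ERROR FROM ABOVE

## A.1 THE ASSUMPTIONS AND THEIR MEANING

**Why two moments are insufficient.** Take two tasks with exact signatures $\mathcal N(0,\mathbf I)$, so $\kappa=0$. Let the false embedding equal $0$ with probability $p=\sigma^2/(\sigma^2+(1+\delta)^2d)$. Otherwise, let it equal a fixed vector of squared norm $\bar d/(1-p)$.

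Then $\mathbb EZ=\bar d$ and $\operatorname{Var}Z=\sigma^2d$. The embedding itself has total variance $p\bar d\le\sigma^2$, so Assumption A.2 of Le et al. (2026a) holds whether its variance condition refers to the embedding or the score. Yet the error is at least $p$, which has order $1/d$. This contradicts (1) for large $d$. Assumption 3.2 excludes such heavy lower tails.

**Proof of Lemma 3.3.** (a) In a suitable basis, $Z=\|W\|^2$ with independent $W_r\sim\mathcal N(w_r,\lambda_r)$. Gaussian integration gives

$$-2\log\mathbb Ee^{-sZ/2}=\sum_r\Big[\log(1+s\lambda_r)+\frac{sw_r^2}{1+s\lambda_r}\Big]=\int\frac{s}{1+st}\,\psi(dt).$$

Here $\psi$ is the sum over $r$ of Lebesgue measure on $[0,\lambda_r]$ and an atom of mass $w_r^2$ at $\lambda_r$. Its mass is $\mathbb EZ$, and its first moment is $\sum_r(\lambda_r^2/2+w_r^2\lambda_r)=\operatorname{Var}Z/4$. By Jensen's inequality, the integral is at least

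$$\frac{s\,\mathbb EZ}{1+s\operatorname{Var}Z/(4\mathbb EZ)}\ge\frac{s\bar d}{1+s\ell}.$$

(b) Put $b=K^2/\lambda_0$ and $\xi=|\sqrt Z-\mathbb E\sqrt Z|$. As a function of the embedding, $\sqrt Z$ is convex and $\lambda_0^{-1/2}$-Lipschitz. Integrating its tail bound gives $\mathbb E\xi^2\le2b$ and $\mathbb Ee^{\xi^2/(2b)}\le3$. Hence

$$\sqrt{\bar d}\le\mathbb E\sqrt Z+\sqrt{2b}\le\sqrt Z+\xi+\sqrt{2b}.$$

With $\ell=2b$, Cauchy–Schwarz yields

$$\frac{s\bar d}{1+s\ell}\le sZ+\frac{(\xi+\sqrt{2b})^2}{\ell}\le sZ+\frac{\xi^2}{b}+2.$$

Rearranging, exponentiating and taking expectations proves (4) with $c_0=3e$. $\square$

## A.2 THEORETICAL ANALYSIS

**I. High-Level Results.** We first write each score as a ratio with controlled tails. We then show that an error forces a sum of at most three independent deviation costs to be large.

We use two standard facts. The second is Bartlett's decomposition (Muirhead, 1982, Section 3.2).

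**F1.** The probability that $\chi_q^2/q$ is at least $z\ge1$, or at most $z\le1$, is bounded by $e^{-qI(z)}$.

**F2.** If $S\sim\mathrm{Wishart}_d(q,\mathbf I)$ with $q\ge d$, its lower Cholesky factor $L$ has independent entries. They satisfy $L_{rr}^2\sim\chi^2_{q-r+1}$ and are standard normal below the diagonal. Rotating a fixed $y\ne0$ onto the last axis shows that

$$U=\frac{\|y\|^2}{y^\top S^{-1}y}\sim\chi^2_{q-d+1},$$

independently of $S-Uyy^\top/\|y\|^2$.

**II. Technical Proofs.** Index the true component by $0$ and the false components by $j=1,\dots,N$.

**Lemma A.1.** *The scores satisfy $\hat S_j=A_j/V_j$ for $0\le j\le N$. The variables $V_j\sim\chi^2_{m_j-d}/(m_j-d)$ are independent of one another and of $(A_0,\dots,A_N)$. Moreover, $A_0\sim\chi_d^2/d$ and*

$$\Pr(A_j\le z)\le c_0e^{-dJ(z)}\qquad(j\ge1,\ 0\le z\le1+\delta_m).$$

*For $m=\infty$, this holds with $V_j=1$.*

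**Proof.** Let $Y_j=\Lambda_j^{-1/2}(h(x)-\hat\mu_j)$, using the embedding function of component $j$. Set $A_j=\|Y_j\|^2/(d(1+1/m_j))$. The whitened scatter matrices are independent $\mathrm{Wishart}_d(m_j-1,\mathbf I)$ matrices, and they are independent of all sample means and of $x$. Applying F2 conditionally on the $Y_j$ proves the ratio and independence claims. Also, $Y_0\sim\mathcal N(0,(1+1/m_0)\mathbf I)$.

For $j\ge1$, the vector $Y_j$ is the population-whitened embedding plus independent $\mathcal N(0,\mathbf I/m_j)$ noise. Put $d'=\bar d+d/m_j$ and $\ell'=\ell+1/m_j$. Gaussian integration, (4), and $\log(1+t)\ge t/(1+t)$ give

$$\mathbb Ee^{-s\|Y_j\|^2/2}=(1+s/m_j)^{-d/2}\,\mathbb E\exp\Big(-\frac{sZ}{2(1+s/m_j)}\Big)\le c_0\exp\Big(-\frac{sd'}{2(1+s\ell')}\Big).$$

For $0<v<d'$, Markov's inequality with $1+s\ell'=\sqrt{d'/v}$ yields

$$\Pr(\|Y_j\|^2\le v)\le c_0\exp\Big(-\frac{(\sqrt{d'}-\sqrt v)^2}{2\ell'}\Big).$$

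Substitute $v=d(1+1/m_j)z$ and use $\delta_{m_j}\ge\delta_m$ and $\ell'\le\ell_m$. The case $z=0$ follows by a limit, and the case $z=1+\delta_m$ is trivial. For $m=\infty$, omit the noise. $\square$

**Proof of Theorem 3.5a.** An error implies $A_j/V_j\le A_0/V_0$ for some $j\ge1$. For each $j$, consider the point

$$(z_0,z_1,u_0,u_1)=\big(A_0\vee1,\ A_j\wedge(1+\delta_m),\ V_0\wedge1,\ V_j\vee1\big),$$

with costs $X=dI(z_0)$, $X'=\nu I(u_0)$, $X_j=dJ(z_1)$ and $X_j'=\nu I(u_1)$.

For an index $j$ causing an error, $z_1/u_1\le z_0/u_0$. Move this point linearly toward $(1,1+\delta_m,1,1)$, where the inequality is reversed. No cost increases along the way. At some point equality holds, and that point is feasible. By (5), one of the following must therefore occur:

$$X+X'\ge\mathcal E,\qquad X+X'+X_j'\ge\mathcal E+\log N,\qquad X_j+X'+X_j'\ge\mathcal E+\log N.$$

The summands within each event are independent. By F1 and Lemma A.1, each has upper tail at most $e^{-t}$, except that $X_j$ has an extra factor $c_0$. Put $v=\mathcal E+\log N$. Comparison with sums of standard exponential variables and a union bound over $j$ give

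$$\Pr(E_k^t)\le(1+\mathcal E)e^{-\mathcal E}+(1+c_0)N(1+v+v^2/2)e^{-v}\le c_0(2+v)^2e^{-\mathcal E}.\qquad\square$$

**Proof of Theorem 3.6a.** We have $I(z)\ge(\sqrt z-1)^2/2$ and $I(e^{-t})\ge t^2/(4+2t)$ for $t\ge0$. By F1 and Lemma A.1, each of the following four statements fails with probability at most $\epsilon/4$:

$$\sqrt{A_0}\le1+\sqrt{2L_0/d},\qquad V_0^{-1/2}\le e^{\sqrt{L_0/\nu}+L_0/\nu},$$

$$\max_{j\ge1}\sqrt{V_j}\le1+\sqrt{2L_1/\nu},\qquad\min_{j\ge1}\sqrt{A_j}\ge\sqrt{1+\delta_m}-\sqrt{2\ell_mL_1/d}.$$

When all four hold, (9) gives $A_j/V_j>A_0/V_0$ for every $j\ge1$. $\square$

**Proof of Proposition 4.1.** An error implies that $A_0\ge\theta$ or that some $A_j\le\theta-\kappa/d$. This proves (10), and the same argument with $\kappa=0$ applies to rule (3).

For the comparison, put $g=1+\delta$ and $\theta=(3g+1)^2/(16g)\in[1,g]$. The function $2I(\theta)-\delta^2/(2\delta+8)$ vanishes at $g=1$. For $g>1$, its derivative is

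$$\frac{\delta^2\,(3g^3-23g^2+93g-9)}{16g^2(3g+1)(g+3)^2}>0,$$

because $3g^2-23g+93>48$. This handles the first term.

If $\theta<\kappa/d$, the second term vanishes. Otherwise, $2\sqrt g(\sqrt g-\sqrt\theta)=\delta/2$ and $2\sqrt g(\sqrt\theta-\sqrt{\theta-\kappa/d})\ge\kappa/d$. Hence

$$dJ(\theta-\kappa/d)\ge\frac{(d\delta/2+\kappa)^2}{2\sigma^2d},$$

which handles the second term.

Finally, (11) follows from $I(1+t)\ge t^2/(4+4t)$ for $t\ge0$ and $J(z)\ge(g-z)^2/(8\ell g)$ for $z\le g$. $\square$

# B BOUNDING THE ERROR OF EVERY RULE FROM BELOW

We take the input space to be $(\mathbb R^d)^n$ and let $h_i$ select block $i$. An instance is a list of $n$ distributions on this space. Applying the same invertible affine map to block $i$ of all these distributions preserves every population score, and hence admissibility. Inequalities between measures are understood setwise.

## B.1 REDUCTION BY INVARIANCE

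We use the following form of the Hunt–Stein argument.

**Lemma B.1.** *Let $\mathbb G$ be a closed solvable group of blockwise affine maps. Fix a prior on admissible instances and on the true task $k$. Suppose the observation can almost surely be encoded bijectively as $(G,T)$ with $G\in\mathbb G$, so that $g\in\mathbb G$ acts by $(G,T)\mapsto(gG,T)$. Then $\mathcal R^*$ is at least the Bayes error of guessing $k$ from $T$.*

**Proof.** Solvable Lie groups are amenable. In particular, there are random elements $g_q$ such that, for each fixed $G$, the total variation distance between the laws of $g_qG$ and $g_q$ tends to zero (Bondar & Milnes, 1981).

Transform the instance by an independent $g_q$. By dominated convergence, the distance between the laws of $(g_qG,T,k)$ and $(g_q,T,k)$ tends to zero. In the second experiment, $g_q$ is independent of $(T,k)$ and cannot help. The worst-case error of any rule is at least its average error in the first experiment, which proves the claim. $\square$

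**Proof of Theorem 3.5c.** Random guessing attains $1-1/n$. For the lower bound, it suffices to treat $m=d$, since a rule may discard samples.

Give every task the signature $\mathcal N(0,\mathbf I)$ and choose $k$ uniformly. Let each false embedding be a constant $(\xi,\sqrt{\bar d})$, with $\xi\sim\mathcal N(0,\mathbf I_{d-1})$ drawn independently by the prior for each ordered pair of tasks. Every such instance is admissible.

In each block, use the solvable group

$$(\xi,t)\mapsto(\xi,\ at+v^\top\xi+v_0),\qquad a\ne0.$$

The block contains $d$ training points and one test point, whose first $d-1$ coordinates we call $\xi_1,\dots,\xi_{d+1}$. Almost surely, exactly one group element maps $(\xi_1,0),\dots,(\xi_d,0),(\xi_{d+1},1)$ to these points. Indeed, interpolation of the training points determines $(v,v_0)$, and the nonzero test residual determines $a$.

We can therefore take $T$ to be the collection of all the $\xi_r$. Its law does not depend on $k$, so Lemma B.1 gives $\mathcal R^*\ge1-1/n$. $\square$

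**Conventions.** From now on, assume the parameter ranges of Theorem 3.5b and fix $\varepsilon\in(0,1/6]$. Constants $C$ depend only on $(\beta_0,\delta_0,\ell,\varepsilon)$, and $d$ is large in terms of these. We write $\Delta$ for a quantity of the form $C(1+\delta\sqrt d)$. Both $C$ and $\Delta$ may change between occurrences.

For finite $m$, we use signatures with mean zero. The training embeddings of a task can then be replaced by the sufficient statistic $S$, the sum of their outer products. For a test embedding $y$, define the *path*

$$T_r(y,S)=y_{\le r}^\top(S_{\le r})^{-1}y_{\le r},\qquad r=1,\dots,d,\qquad T_0=0,$$

where $S_{\le r}$ is the leading $r\times r$ block.

Under the priors below, there is almost surely a unique lower triangular $G$ such that $GG^\top=S$ and $G^{-1}y$ has positive entries. Those entries are $\sqrt{T_r-T_{r-1}}$. Lemma B.1 therefore applies to the invertible lower triangular group in each block. It suffices to consider rules that see only the $n$ paths.

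Write $\mathcal T(Q)$ for the law of the path when $y\sim Q$ and $S\sim\mathrm{Wishart}_d(m,\mathbf I)$ are independent. For $m=\infty$, no reduction is needed, and we set $\mathcal T(Q)=Q$.

## B.2 MAKING TRUE AND FALSE COMPONENTS INDISTINGUISHABLE

Let $m$ be finite and put $\nu_r=m-r+1$. Suppose $y\sim\mathcal N(0,\operatorname{diag}(a_1,\dots,a_d))$. With $L$ as in F2, the vector $v=L^{-1}y$ satisfies $v_r=(y_r-\sum_{q<r}L_{rq}v_q)/L_{rr}$. Thus

$$T_r-T_{r-1}=(a_r+T_{r-1})F_r,\tag{12}$$

where the $F_r\sim\chi_1^2/\chi_{\nu_r}^2$ are independent. The density of $F_r$ is proportional to $F^{-1/2}(1+F)^{-(\nu_r+1)/2}$.

Define $\phi_\eta(t)=t/(1+\eta t)$, acting coordinatewise on paths. Then $\phi_\eta\circ\phi_c=\phi_{\eta+c}$. Whenever $S+\eta yy^\top\succ0$, the Sherman–Morrison formula gives

$$T(y,S+\eta yy^\top)=\phi_\eta(T(y,S)).\tag{13}$$

The next lemma shows that a longer vector, combined with a larger fitted variance in its direction, can imitate the entire path of a shorter vector.

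**Lemma B.2.** *Let $1\le z_0\le z_1\le1+\delta_0$, $\beta=\nu/d$ and $c=\beta(1/z_0-1/z_1)$. There are $a_r\in[1,C]$ with $|\sum_ra_r-dz_1|\le C$ for which the following holds. Put*

$$P_0=\mathcal N(0,z_0\mathbf I),\quad P_1=\mathcal N(0,\operatorname{diag}a),\quad M_0=\mathcal T(P_0),\quad M_1=(\phi_c)_*\mathcal T(P_1).$$

*Then $M_0\le C_1M_1$ on a set of $M_0$-probability at least $1-\varepsilon$, where $1\le C_1\le C$.*

**Proof.** *Step 1: The variances.* For $0\le s\le1$, let

$$x(s)=\frac{z_0s}{1+\beta-s},\qquad a(s)=\frac{z_0+c\,x(s)^2}{(1-c\,x(s))^2}.$$

Set $x_r=x(r/d)$ and $a_r=a((r-1)/d)$. Since $c\,x(1)=1-z_0/z_1$, the function $a$ is nondecreasing with values in $[1,C]$. The identity $z_0sx'=x(z_0+x)$ shows that $a$ is the derivative of $z_0s/(1-c\,x(s))$. Hence $\int_0^1a=z_1$, and comparison with the Riemann sum gives $|\sum_ra_r-dz_1|\le C$.

*Step 2: The typical path.* Let $X\sim M_0$. By F2, $X_r\sim z_0\chi_r^2/\chi_{\nu_r}^2$, with independent numerator and denominator. Its mean and variance are

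$$\frac{z_0r}{\nu_r-2}\qquad\text{and}\qquad\frac{2z_0^2r(r+\nu_r-2)}{(\nu_r-2)^2(\nu_r-4)}.$$

Since $x_r=z_0r/(\nu_r-1)$ and $\nu\ge\beta_0d$, it follows that

$$\beta^2\,\mathbb E(X_r-x_r)^2\le C/d.\tag{14}$$

Put $\bar x=x_d\big(1+\frac1{2(1+\delta_0)}\big)$. Then $1-c\bar x\ge\frac1{2(1+\delta_0)}$. Also, $\Pr(X_d>\bar x)\le C/d$ by (14), since $\beta x_d=z_0$.

*Step 3: The likelihood ratio.* Work on the event $X_d\le\bar x$. The variables in (12) under $M_0$ are $F_r=(X_r-X_{r-1})/(z_0+X_{r-1})$. Substituting $T=X/(1-cX)$ shows that the corresponding variables under $M_1$ are $\widetilde F_r=\theta_r(X_{r-1})\gamma_rF_r$, where

$$\theta_r(x)=\frac{z_0+x}{(1-cx)\big(a_r(1-cx)+x\big)},\qquad\gamma_r=\frac{1-cX_{r-1}}{1-cX_r}\ge1.$$

Given $X_{r-1}$, we have $\partial\widetilde F_r/\partial F_r=\theta_r(X_{r-1})\gamma_r^2$. Write $\Theta_r=\theta_r(X_{r-1}\wedge\bar x)$. The densities in (12) give

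$$\log\frac{dM_0}{dM_1}=\sum_r\Big[-\tfrac12\log\Theta_r-\tfrac32\log\gamma_r+\frac{\nu_r+1}{2}\log\frac{1+\Theta_r\gamma_rF_r}{1+F_r}\Big].$$

Our choice of $a_r$ makes $\theta_r(x_{r-1})=1$. Since $c\le\beta$, the function $\theta_r$ is $C\beta$-Lipschitz on $[0,\bar x]$, with values in $[1/C,C]$. Thus (14) gives $\mathbb E(\Theta_r-1)^2\le C/d$. On our event, we also have

$$\gamma_r-1=\frac{c(z_0+X_{r-1})F_r}{1-cX_r}\le C\beta F_r.$$

Let $B_r=(\nu_r+1)F_r/(1+F_r)$. Using $\log(1+t)\le t$ and $\gamma_r\ge1$, we obtain

$$\log\frac{dM_0}{dM_1}\le\sum_rI(\Theta_r)+\frac12\sum_r(\Theta_r-1)(B_r-1)+C\beta\sum_rF_rB_r.$$

*Step 4: Bounding the three sums.* The right side is defined on the whole probability space, so we may take unconditional expectations. The first sum has expectation at most $C$, because $I(\Theta_r)\le C(\Theta_r-1)^2$.

The variable $F_r/(1+F_r)$ is $\mathrm{Beta}(1/2,\nu_r/2)$ and is independent of the past. Hence $\mathbb EB_r=1$ and $\mathbb EB_r^2\le3$. The second sum is therefore a martingale with second moment at most $C$.

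Finally, $\mathbb EF_rB_r\le(\nu_r+1)\mathbb EF_r^2\le C/\nu$. The third term has expectation at most $C\beta d/\nu=C$.

Markov's inequality and $\Pr(X_d>\bar x)\le C/d$ complete the proof. $\square$

Call a feasible point *tame* if $\nu I(u_0)$ and $\nu I(u_1)$ are at most $dJ(1)$. For $m=\infty$, every feasible point is tame.

Let $\Gamma=\mathcal N(\sqrt{\bar d-\ell},\ell)$. For a law $\Upsilon$ on $\mathbb R$ and a law $\pi$ on the unit sphere, write $\Upsilon\cdot\pi$ for the law of $\rho\omega$ with independent $\rho\sim\Upsilon$ and $\omega\sim\pi$.

**Lemma B.3.** *For every tame point, there are probability laws $Q_0,\Upsilon,\pi,H$ such that*

$$\mathcal N(0,\mathbf I)\ge e^{-dI(z_0)-\Delta}Q_0,\qquad\Gamma\ge e^{-dJ(z_1)-\Delta}\Upsilon,$$

$$\mathcal T(Q_0)\ge e^{-\nu I(u_0)-\Delta}H,\qquad\mathcal T(\Upsilon\cdot\pi)\ge e^{-\nu I(u_1)-\Delta}H.$$

*If $z_0=u_0=1$, then also $\mathcal T(\mathcal N(0,\mathbf I))\ge(1-3\varepsilon)H$.*

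**Proof.** *Step 1: A common path law.* First let $m$ be finite, and use the objects of Lemma B.2. For $i\in\{0,1\}$, draw $y\sim P_i$ and an independent Wishart matrix $S$. Let $U\sim\chi^2_{\nu+1}$ be as in F2. By Chebyshev's inequality, there is $w\in[1,C]$ such that

$$\Omega_i=\Big\{\big|\|y\|^2-dz_i\big|\le w\sqrt d,\quad|U-\nu|\le w\sqrt\nu\Big\}$$

has probability at least $1-\varepsilon/C_1$.

Let $Q_i$ be $P_i$ conditioned on the first inequality in $\Omega_i$. Let $M_i'\le M_i$ be the part of $M_i$ contributed by $\Omega_i$. The measure $H'=M_0'\wedge C_1M_1'$ then has mass at least $1-3\varepsilon\ge1/2$.

Put $\eta_i=\beta(u_i-1)/z_i$. Feasibility gives $\eta_1-\eta_0=c$. Define $H$ by applying $\phi_{\eta_0}$ to $H'$ and normalizing. The next step shows that this is well defined.

*Step 2: The cost of changing the fitted covariance.* The map $S\mapsto S+\eta_iyy^\top$ changes $U$ to $U'=U+\eta_i\|y\|^2$. It preserves $y$ and $S-Uyy^\top/\|y\|^2$.

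Feasibility gives $u_i\in[(1+\delta_0)^{-1},1+\delta_0]$. Tameness and $J(1)\le\delta^2/(8\ell)$ then give $\sqrt\nu\,|u_i-1|\le C\delta\sqrt d$. On $\Omega_i$, therefore,

$$|U'-\nu u_i|\le w\sqrt\nu+w\nu|u_i-1|/\sqrt d\le C\sqrt\nu.$$

In particular, $U'>0$ for large $d$, so the new matrix is positive definite. If $f$ is the $\chi^2_{\nu+1}$ density, Taylor expansion of $I$ at $u_i$ gives

$$\log\frac{f(U)}{f(U')}=\nu I(U'/\nu)-\nu I(U/\nu)+\tfrac12\log(U'/U)\le\nu I(u_i)+\Delta.$$

By F2 and (13), the law of $\phi_{\eta_i}(T)$ restricted to $\Omega_i$ is at most $e^{\nu I(u_i)+\Delta}\mathcal T(Q_i)$. Since $\phi_{\eta_0}\circ\phi_c=\phi_{\eta_1}$, this proves

$$\mathcal T(Q_i)\ge e^{-\nu I(u_i)-\Delta}H,\qquad i=0,1.\tag{15}$$

If $z_0=u_0=1$, then $\eta_0=0$ and $H'\le M_0=\mathcal T(\mathcal N(0,\mathbf I))$. This gives the last assertion.

For $m=\infty$, we have $z_0=z_1$. Take $P_1=P_0=\mathcal N(0,z_0\mathbf I)$, define $Q_i$ by the same norm window with probability at least $1-\varepsilon$, and set $H=Q_0=Q_1$. Then (15) and the last assertion are immediate.

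*Step 3: The cost of changing the distances.* On the support of $Q_0$, the log-density ratio of $P_0$ to $\mathcal N(0,\mathbf I)$ is

$$-\tfrac d2\log z_0+\tfrac12(1-1/z_0)\|y\|^2\le dI(z_0)+\Delta.$$

Together with $Q_0\le2P_0$, this proves the first inequality.

Let $\pi$ be the law of $y/\|y\|$ under $P_1$. Let $\Upsilon$ be uniform on $\{\rho>0:|\rho^2-dz_1|\le w\sqrt d\}$. This interval has length in $[1/C,C]$ and lies within distance $C$ of $\sqrt{dz_1}$.

Given its direction $\omega$, the norm of $y\sim P_1$ is a $\chi_d$ variable multiplied by $(\sum_r\omega_r^2/a_r)^{-1/2}\ge1$, where $a_r=z_0$ if $m=\infty$. The $\chi_d$ densities are uniformly bounded, so $Q_1\le C\,\Upsilon\cdot\pi$. With (15), this proves the fourth inequality.

Finally, the mean of $\Gamma$ is within $C$ of $\sqrt{(1+\delta_m)d}$. On the support of $\Upsilon$, its negative log-density is therefore at most

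$$C+\frac{\big(\sqrt d(\sqrt{1+\delta_m}-\sqrt{z_1})+C\big)^2}{2\ell}\le dJ(z_1)+\Delta,$$

where we used $1/\ell-1/\ell_m\le C/d$. This proves the second inequality. $\square$

## B.3 COMPLETING THE PROOFS

**Lemma B.4.** *Let $k$ be uniform on $N+1$ positions. Given $k$, suppose the observations are independent. Suppose position $k$ has a law dominating $\alpha_0H$, and the others have a common law, not depending on $k$, that dominates $\alpha_1H$. Every guess of $k$ has error at least*

$$\alpha_0\max\Big\{\tfrac14\min(1,N\alpha_1),\ 1-\frac1{N\alpha_1}\Big\}.$$

**Proof.** Write each law as a mixture containing $H$ with the stated weight, and mark the positions drawn from $H$. Condition on the true position being marked, on the set of marked positions, and on all observations. Then $k$ is uniform on the marked set.

The error is thus at least $\alpha_0\mathbb E[B/(1+B)]$, where $B\sim\mathrm{Binomial}(N,\alpha_1)$. Now use $\Pr(B\ge1)\ge\frac12\min(1,N\alpha_1)$ and $\mathbb E[1/(1+B)]\le1/(N\alpha_1)$. $\square$

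**Lemma B.5.** *In the parameter ranges of Theorem 3.5b,*

$$d\delta^2\le C\,\mathrm{Cap},\qquad\sqrt{\mathrm{Cap}}\le\sqrt{\log N}+C\sqrt{\mathcal E}.\tag{16}$$

**Proof.** The objective in (6) is at least $(d/C)[(1+\delta_m-z)^2+(z-1)^2]$, and $\delta_m\ge\delta/2$. This gives the first claim.

At a minimizer of (5), both $dI(z_0)$ and $\nu I(u_0)$ are at most $\mathcal E$, while $dJ(z_1)+\nu I(u_1)\le\mathcal E+\log N$. Put $z=z_1/z_0=u_1/u_0$. Then

$$|z-z_1|\le C\sqrt{\mathcal E/d},\qquad|z-u_1|\le C\sqrt{\mathcal E/\nu}.$$

Both $\sqrt I$ and $\sqrt J$ are $C$-Lipschitz on $[1,1+\delta_m]$. The triangle inequality in $\mathbb R^2$ gives

$$\sqrt{\mathrm{Cap}}\le\sqrt{dJ(z)+\nu I(z)}\le\sqrt{\mathcal E+\log N}+C\sqrt{\mathcal E}.$$

For $m=\infty$, the same argument applies with $z=1$. $\square$

**Proof of Theorem 3.5b.** Take $\varepsilon=1/6$. We first check that (5) has a tame minimizer. The point $(1,1,1,1)$ has value $(dJ(1)-\log N)_+$. If this is zero, that point is a tame minimizer. Otherwise, every minimizer satisfies

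$$\nu I(u_0)+\nu I(u_1)\le\mathcal E+\log N\le dJ(1).$$

Apply Lemma B.3 at a tame minimizer, and set

$$p_0=e^{-dI(z_0)-\Delta},\qquad p_1=e^{-dJ(z_1)-\Delta},\qquad p=p_0/2,\qquad q=\min(1,p_1/p_0).$$

Let $\Gamma'=q\Upsilon+(1-q)\Gamma$. Then $pQ_0\le\mathcal N(0,\mathbf I)$ and $p\Gamma'\le\frac12p_1\Upsilon+\frac12\Gamma\le\Gamma$.

The prior chooses $k$ uniformly and draws independent directions $\omega_{ki}\sim\pi$ for all ordered pairs of distinct tasks. Given these directions, an input from task $k$ has $h_i(x)=\rho_i\omega_{ki}$ for $i\ne k$, and is generated as follows.

- With probability $p$, draw $h_k(x)\sim Q_0$ and all $\rho_i\sim\Gamma'$ independently.
- Otherwise, draw them independently from $(\mathcal N(0,\mathbf I)-pQ_0)/(1-p)$ and $(\Gamma-p\Gamma')/(1-p)$, respectively.

Marginally, $h_k(x)\sim\mathcal N(0,\mathbf I)$ and $\rho_i\sim\Gamma$. Each false embedding is therefore Gaussian, and its score $Z=\rho_i^2$ satisfies

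$$\mathbb EZ=\bar d,\qquad\operatorname{Var}Z=4(\bar d-\ell)\ell+2\ell^2\le\sigma^2d.$$

Thus every instance is admissible.

On the first branch, after averaging over the directions, the $n$ paths are independent given $k$. By Lemma B.3, they satisfy Lemma B.4 with $\alpha_0=e^{-\nu I(u_0)-\Delta}$ and $\alpha_1=qe^{-\nu I(u_1)-\Delta}$. The reduction in Appendix B.1 now gives

$$\mathcal R^*\ge\frac{\alpha_0}{8}\min\Big\{p_0,\ N\min(p_0,p_1)e^{-\nu I(u_1)-\Delta}\Big\}\ge e^{-\mathcal E-C(1+\delta\sqrt d)}.\tag{17}$$

By (16), $\delta\sqrt d\le C\sqrt{\mathcal E+\log N}$. This proves (8). $\square$

**Proof of Theorem 3.6b.** By (16), $\mathrm{Cap}\to\infty$ and $\Delta=o(\mathrm{Cap})$.

If $\limsup(\log N)/\mathrm{Cap}<1$, then (16) gives $\mathrm{Cap}=O(\mathcal E)$. Hence $\mathcal E\to\infty$ and $\log N=O(\mathcal E)$. Both assertions below capacity follow from (7) and (8).

Suppose instead that $\liminf(\log N)/\mathrm{Cap}>1$. Let $z$ minimize (6). The point $(1,z,1,z)$ is tame because $\mathrm{Cap}\le dJ(1)$. Apply Lemma B.3 there and draw the directions from $\pi$ as before. This time, generate $h_k(x)\sim\mathcal N(0,\mathbf I)$ and all $\rho_i\sim\Gamma$ independently.

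Lemma B.4 applies with $\alpha_0=1-3\varepsilon$ and $\alpha_1=e^{-\mathrm{Cap}-\Delta}$. Since $N\alpha_1\to\infty$, we obtain $\liminf\mathcal R^*\ge1-3\varepsilon$. Letting $\varepsilon\to0$ completes the proof. $\square$

# C LIMITATIONS

We assume that component assignments are known and that the modules are fixed before the signature samples are drawn. Errors made by a mixture-fitting algorithm are not covered.

The lower bounds use one component per task and unrestricted covariances, and (8) uses worst-case dependence among adapters. They do not rule out gains from well-conditioned or shared covariances, from test batches, or from embedding training inputs under other tasks' modules. When $0<m-d=o(d)$, the upper bound holds, but we have not proved that it is sharp.
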